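# Wasserstein Barycenters of Three Log-Concave Measures Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the 2-Wasserstein barycenter problem for three smooth, strongly log-concave measures on $\mathbb R^d$ is NP-hard. This holds even when the condition number is an absolute constant, one measure is Gaussian, and a constant relative error is allowed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time sampler comes within Wasserstein distance $\varepsilon\sqrt d$ of the barycenter, for an absolute constant $\varepsilon>0$. For polynomial condition number and inverse-polynomial accuracy, we also prove an unconditional lower bound of $2^{\Omega(d)}$ gradient queries. The proofs share a hidden assignment among three log-concave measures, and use a Moreau–Yosida penalty to turn a quadratic coupling cost into a well-conditioned barycenter problem.

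## 1 Introduction

Suppose that $k$ agents each summarize their data by a probability measure $\mu_i\propto e^{-V_i}$ on $\mathbb R^d$, such as a local posterior. A standard consensus of these measures is their Wasserstein barycenter (Agueh and Carlier, 2011), the minimizer $\nu^*$ of
$$\mathcal F(\nu)=\frac1k\sum_{i=1}^k\mathcal W_2^2(\nu,\mu_i),\qquad \mathrm{OPT}=\min_\nu\mathcal F(\nu).\tag{1.1}$$
It is used, for example, to merge posteriors in distributed Bayesian inference (Srivastava, Li and Dunson, 2018).

In models such as Bayesian logistic regression with a Gaussian prior, the potentials $V_i$ are smooth and strongly convex. Each $\mu_i$ can then be sampled in time polynomial in $d$ (Dalalyan, 2017). We ask whether the same assumption makes it possible to estimate $\mathrm{OPT}$, or to sample from $\nu^*$, in polynomial time. The answer is no for $k=3$, the first case that does not reduce to optimal transport between two measures.

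## 2 Related Work

For finitely supported measures, barycenters can be computed in polynomial time when $k$ is fixed, by linear programming, and when $d$ is fixed (Altschuler and Boix-Adserà, 2021). When both grow, the problem is NP-hard, even to inverse-polynomial accuracy (Altschuler and Boix-Adserà, 2022). Borgwardt and Patterson (2021) show that finding a *sparse* barycenter of three discrete measures is hard, although the optimal value is easy in their setting. Taşkesen, Shafieezadeh-Abadeh and Kuhn (2023) prove that semi-discrete transport is #P-hard at exponentially fine accuracy.

For Gaussian inputs there are efficient algorithms in every dimension (Chewi et al., 2020; Altschuler et al., 2021). Methods for general continuous inputs include those of Fan, Taghvaei and Chen (2021) and Xu, Zhu and Chen (2026). Zobel and Munk (2026) study barycenters of log-concave measures on the line.

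Our reduction borrows several ideas. It starts from Håstad's (2001) theorem on linear equations and the degree reduction of Papadimitriou and Yannakakis (1991). Giving each agent two of three shares of a secret is replicated secret sharing (Ito, Saito and Nishizeki, 1987). Checking a shared witness through the consistency of the agents' views is the idea behind the zero-knowledge proofs of Ishai et al. (2007). Replacing a support constraint by a Moreau–Yosida penalty, and bounding the resulting Wasserstein bias, is the technique of Brosse et al. (2017), Gürbüzbalaban, Hu and Zhu (2024) and, for several agents, Islam and Zhu (2026). We apply it to subspaces, where the bias is explicit.

Altschuler and Boix-Adserà (2022) ask which properties of the inputs permit efficient computation in high dimension. Log-concavity is a natural candidate beyond Gaussians. We know of no earlier hardness result for log-concave inputs and of no polynomial-time algorithm. Our contributions are as follows.

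- We prove NP-hardness with three measures, constant condition number and constant relative error (Theorem 5).
- We deduce hardness of sampling from any nearly optimal measure, a nearly exponential time bound under the exponential time hypothesis, and hardness for every fixed $k\ge3$ (Corollary 6).
- We prove an unconditional exponential query lower bound, in which two of the three measures are known Gaussians (Theorem 7).

## 3 Background and Problem Setup

### 3.1 Barycenters and Couplings

We take $k=3$ and write $|\cdot|$ for the Euclidean norm. With $\bar X=(X_1+X_2+X_3)/3$, we have
$$\frac13\sum_i|Y-X_i|^2=|Y-\bar X|^2+\frac13\sum_i|X_i|^2-|\bar X|^2.\tag{3.1}$$
Gluing optimal couplings along $Y\sim\nu$ gives the multi-marginal formula of Agueh and Carlier (2011):
$$9\,\mathrm{OPT}=\min\sum_{i<j}\mathbb E|X_i-X_j|^2,\tag{3.2}$$
where the minimum is over couplings of $\mu_1,\mu_2,\mu_3$. By the triangle inequality, moving each $\mu_i$ by at most $s$ in $\mathcal W_2$ changes $\sqrt{\mathrm{OPT}}$ by at most $s$.

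### 3.2 Equations on the Circle

Håstad (2001) considers systems of equations $x_ux_vx_w=\pm1$ over $\{\pm1\}$. For every $\eta\in(0,1/4)$, it is NP-hard to distinguish systems in which a $1-\eta$ fraction can be satisfied from those in which at most a $1/2+\eta$ fraction can.

We need a version on the unit circle $\mathbb T\subset\mathbb C$. An *equation* is a tuple $e$ of two or three variables, possibly repeated, together with a sign $\sigma_e$. For $z\in\mathbb T^n$, put $\zeta_e(z)=\sigma_e\prod_{v\in e}z_v$.

**Lemma 1.** *There are absolute constants $D,c_0>0$ with the following property. Consider systems of $m$ equations in $n\le m$ variables, each variable occurring at most $D$ times. For every $\eta>0$, it is NP-hard to distinguish:*

- *YES: some $z\in\{\pm1\}^n$ has $\zeta_e(z)=1$ for all but $\eta m$ equations.*
- *NO: every $z\in\mathbb T^n$ has $\sum_e|\zeta_e(z)-1|^2\ge c_0m$.*

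The proof is in Appendix D.1.

## 4 Main Results

### 4.1 From Quadratic Costs to Barycenters

Let agent $i$ hold a vector $\xi_i\sim\pi_i\propto e^{-U_i}$ in $\mathbb R^{d_i}$. Set $d=d_1+d_2+d_3$, and read agent indices modulo 3. Every quadratic form in the three vectors can be written as
$$\mathcal C(\xi)=\sum_i\mathcal C_i(\xi_i)-2\sum_i\xi_{i+1}\cdot B_i\xi_i .$$
Let $\mathcal C_{\min}$ be the minimum of $\mathbb E\,\mathcal C$ over couplings.

We place agent $i$ on the subspace $\{x_{i+1}=B_ix_i,\ x_{i+2}=0\}$ of $\mathbb R^d$ and relax this constraint by a quadratic penalty:
$$V_i(x_1,x_2,x_3)=U_i(x_i)+\frac{|x_{i+1}-B_ix_i|^2+|x_{i+2}|^2}{2\gamma}.\tag{4.1}$$

**Lemma 2.** *Let $K\ge1$ and $0<\gamma\le1$. Suppose that $K^{-1}I\preceq\nabla^2U_i\preceq KI$, $\mathbb E|\xi_i|^2\le Kd$ and $\|B_i\|_{\rm op}\le K$. Then*
$$(4K^3)^{-1}I\preceq\nabla^2V_i\preceq(4K^3/\gamma)I,$$
*and the measures $\mu_i\propto e^{-V_i}$ satisfy*
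$$|9\,\mathrm{OPT}-\mathcal C_{\min}-E_0|\le36K^{3/2}\sqrt\gamma\,d,$$
*where $E_0=\sum_i\mathbb E\big[2|\xi_i|^2+2|B_i\xi_i|^2-\mathcal C_i(\xi_i)\big]$.*

The proof is in Appendix D.2. It remains to encode a system of equations by three log-concave laws and a quadratic cost.

### 4.2 The Three Measures

We identify $\mathbb C$ with $\mathbb R^2$. A standard Gaussian vector has independent $N(0,1)$ real coordinates, with density $\varphi$ and distribution function $\Phi$. For a random vector $A$, write
$$\|A\|=\big(\mathbb E|A|^2/m\big)^{1/2}.$$

**Channels.** Our first device lets two agents represent a nonlinear function as the difference of two nearly Gaussian vectors. Let $F$ be a bounded map and let $\omega>0$ be small. A *channel* has three participants.

- The *sender* holds a vector $x$ and a vector $u$ with conditional density
$$\prod_j\varphi(u_j)\big(1+\omega F_j(x)\sin(\omega u_j)\big).\tag{4.2}$$
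- The *helper* holds a standard Gaussian vector $t$, independent of its other variables.
- The *receiver* holds a target vector $y$.

The vectors $u,t,y$ have the dimension of $F(x)$. Writing $F$ for $F(x)$, the cost of the channel is
$$J=\|S\|^2+\|S-y\|^2-\|F\|^2,\qquad S=\frac{u-t}{\alpha},\qquad\alpha=\omega^2e^{-\omega^2/2}.\tag{4.3}$$
Up to a constant fixed by the marginals, this is the expectation of a quadratic form. If the helper can also compute $F$ from its own variables, a small cost forces $y\approx F$ (Lemma 8).

**A product coordinate.** Our second device lets a single agent hold a nonlinear function, provided that its Hessian is small. Let $h_M(p)=p\,e^{-|p|^2/M^2}$, applied entrywise, and let $h=h_1$. For $p,q\in\mathbb C^{m\times\ell}$, define $Z(p,q)\in\mathbb C^m$ by
$$Z(p,q)_e=\frac1{\sqrt\ell}\sum_{j=1}^{\ell}h(p_{ej})h(q_{ej}).$$
Let $\psi(s)=\sqrt{1+s^2/\delta^2}$. For real $w,z$, put
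$$H(w,z)=\psi(w-z)+\frac\rho2w^2+L(z),\qquad L(z)=\log\int_{\mathbb R}e^{-\psi(s-z)-\rho s^2/2}\,ds.$$
Given $(p,q)$, the *product coordinate* $w\in\mathbb C^m$ has density
$$\exp\Big(-\sum_jH\big(w_j,Z_j(p,q)\big)\Big),\tag{4.4}$$
where $j$ runs over the $2m$ real coordinates.

**The agents.** Fix a system as in Lemma 1. For $a,c\in\mathbb R^n$, define
$$\chi_e(a)=\exp\Big(2\pi\mathrm i\sum_{v\in e}\Phi(a_v)\Big),\qquad(a\star p)_{ej}=\chi_e(a)p_{ej},\qquad R(c,p,q)_e=\sigma_e\chi_e(c)Z(p,q)_e.$$
Since $h$ commutes with rotations of $\mathbb C$,
$$R(c,a\star p,b\star q)_e=\zeta_e(z)\,Z(p,q)_e,\qquad\text{where } z_v=e^{2\pi\mathrm i(\Phi(a_v)+\Phi(b_v)+\Phi(c_v))}.\tag{4.5}$$

The agents hold the following variables. Those named $a,b,c$ lie in $\mathbb R^n$, and those named $p,q$ lie in $\mathbb C^{m\times\ell}$.

| Agent | Base variables | Additional variables |
|---|---|---|
| 1 | $a_1,b_1,p_1,q_1$ | $t^P,\ u^Q,\ w$ |
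| 2 | $a_2,c_2,p_2,\hat q$ | $u^P,\ u^R$ |
| 3 | $b_3,c_3,q_3,\hat p$ | $t^Q,\ t^R$ |

Each agent's base variables are jointly standard Gaussian, and its additional variables are conditionally independent given them. The vector $w$ is the product coordinate of $(p_1,q_1)$. The other additional variables belong to three channels, with parameters $\omega_P=\omega_Q$ and $\omega_R$.

| Channel | Sender, helper | Sender's value $F$ | Helper's value $F'$ | Target |
|---|---|---|---|---|
| $P$ | 2, 1 | $h_M(a_2\star p_2)$ | $h_M(a_1\star p_1)$ | $\hat p$ |
| $Q$ | 1, 3 | $h_M(b_1\star q_1)$ | $h_M(b_3\star q_3)$ | $\hat q$ |
| $R$ | 2, 3 | $R(c_2,a_2\star p_2,\hat q)$ | $R(c_3,\hat p,b_3\star q_3)$ | $w$ |

The values $F'$ are used only in the analysis. These rules define $\pi_1,\pi_2,\pi_3$, and $\pi_3$ is standard Gaussian. The total cost of a coupling is
$$\mathcal J=J^R+\Lambda_1(J^P+J^Q)+\Lambda_0\Delta^2,\tag{4.6}$$
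where
$$\Delta^2=\|a_1-a_2\|^2+\|p_1-p_2\|^2+\|b_1-b_3\|^2+\|q_1-q_3\|^2+\|c_2-c_3\|^2.$$

Here $a,b,c$ are three shares of the assignment $z$ in (4.5). Each agent sees only two, so its law can be written down without knowing a solution. In a cheap coupling the shared copies agree, and channel $R$ carries $\zeta_e(z)Z_e$. Its target is $w_e\approx Z_e$, so most equations must hold.

### 4.3 Hardness Analysis

The hard inputs satisfy two conditions.

**Assumption 3.** Each $V_i$ is smooth and satisfies $I\preceq\nabla^2V_i\preceq\kappa I$ on $\mathbb R^d$.

**Assumption 4.** Each $V_i$ is given as a sum of terms, with every coordinate appearing in $O(1)$ terms. Each term applies a function from a fixed finite list to specified coordinates.

Our list is built from elementary functions and the one-dimensional integrals $\Phi$ and $L$, so the potentials and their gradients are easy to evaluate.

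**Theorem 5.** *There are absolute constants $\kappa<\infty$ and $\varepsilon>0$ such that, for three measures satisfying Assumptions 3 and 4 with $\mu_3$ Gaussian, it is NP-hard to approximate $\mathrm{OPT}$ within an additive error $\varepsilon d$, or within a factor $1+\varepsilon$.*

**Corollary 6.**

*(a) There is an absolute constant $\varepsilon'>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm for these inputs outputs a point whose law $\nu$ satisfies $\mathcal F(\nu)\le\mathrm{OPT}+\varepsilon'd$. The same holds for the requirement $\mathcal W_2(\nu,\nu^*)\le\varepsilon'\sqrt d$.*

*(b) Under the exponential time hypothesis, the accuracy in Theorem 5 cannot be reached in deterministic time $2^{O(d^c)}$ for any $c<1$.*

*(c) Theorem 5 holds for every fixed $k\ge3$ and all fixed positive weights, with $\kappa$ and $\varepsilon$ depending on them.*

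The last result needs no complexity assumption. A *query* returns either the value and gradient of some $V_i$ at a chosen point, or an independent sample from some $\mu_i$.

**Theorem 7.** *There is an absolute constant $C$ such that the following holds for all large $d$ divisible by 10. Suppose that a randomized algorithm approximates $\mathrm{OPT}$ within a factor $1+d^{-C}$, with probability at least $2/3$, for all triples satisfying Assumption 3 with $\kappa=d^C$. Then it makes at least $2^{d/20-1}$ queries in the worst case, even if $\mu_1$ and $\mu_3$ are known Gaussians.*

These results are proved in Appendices A, B and C.

## 5 Conclusion

Smoothness and strong log-concavity make each input easy to sample, but they do not make the barycenter of three inputs easy to approximate. The constant $\kappa$ in Theorem 5 is large and $\varepsilon$ is small, and we have not optimized either. Our argument does not cover condition numbers close to one, or the case of two measures.

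## Appendix A. Proof of Theorem 5

The proof has four steps:

1. State the properties of the two devices.
2. Bound the cost of every coupling from below on a NO instance, fixing the parameters along the way.
3. Construct a cheap coupling on a YES instance.
4. Transfer the gap to the barycenter problem.

No parameter will depend on the system of equations.

### A.1 Properties of the two devices

For $K\ge1$, call a smooth map $F$ *$K$-regular* if, at every point,
$$|F_j|\le K,\qquad\|DF\|_{\rm op}\le K,\qquad\Big\|\sum_js_j\nabla^2F_j\Big\|_{\rm op}\le K\quad\text{whenever all }|s_j|\le1.$$

**Lemma 8.** *Consider a channel in which $F$ is $K$-regular and $\omega K\le1/20$.*

*(i) The function $-\sum_j\log(1+\omega F_j(x)\sin(\omega u_j))$ has Hessian of operator norm at most $1/4$. Also, $\mathbb Eu_j^2=1$.*

*(ii) Let $F'$ be a bounded function of the helper's variables other than $t$. Under every coupling,*
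$$J\ge\tfrac12\|F-y\|^2-\tfrac2\alpha\|t\|\,\|F-F'\|.$$

*(iii) If $t$ is independent of $x$, then $u$ can be defined as a function of $(x,t)$, with conditional law (4.2), so that for every $y$,*
$$J\le12\omega^2K^2\|F\|^2+2\|F-y\|^2.$$

**Lemma 9.** *Fix $\delta\in(0,1]$. Let $\ell$ be large enough in terms of $\delta$, and let $\rho>0$ be small enough in terms of $\delta$ and $\ell$.*

*(i) We have $\|w-Z(p,q)\|\le C\delta$ for an absolute constant $C$.*

*(ii) In the blocks $((p,q),w)$, the Hessian of $\sum_jH(w_j,Z_j(p,q))$ is at least $\operatorname{diag}(-I/4,\rho I)$. It is at most $C_\delta I$, where $C_\delta$ depends only on $\delta$.*

The proofs are in Appendices D.3 and D.4.

The partial derivatives of $h_M$ and $\chi_e$ of order at most two are bounded, and $h_M(a\star p)=a\star h_M(p)$. Each coordinate of a channel map depends on boundedly many variables, and each variable enters boundedly many coordinates. Hence $F^R$ is $K_R$-regular with $K_R$ depending only on $\ell$. Likewise, $F^P$ and $F^Q$ are $K_P$-regular with $K_P$ depending only on $\ell$ and $M$.

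### A.2 Lower bound on a NO instance

Write $Z=Z(p_1,q_1)$. Each $Z_e$ is a normalized sum of i.i.d. bounded, nonzero, rotation-invariant complex variables, and $\mathbb E|Z_e|^2\le1$. By the central limit theorem, there is an absolute constant $s_0>0$ such that, for all large $\ell$,
$$\mathbb P(|Z_e|<s_0)\le c_0/8.\tag{A.1}$$

Set $g=s_0\sqrt{c_0/2}$ and $\eta=(g/40)^2$. Choose $\delta,\ell,\rho$, in that order, so that (A.1) and Lemma 9 hold and
$$\|w-Z\|\le g/20.\tag{A.2}$$
Choose $\omega_R$ with $\omega_RK_R\le\min\{1/20,\,g/40\}$.

Take any coupling on a NO instance, and let $R^*=R(c_2,a_1\star p_1,b_1\star q_1)$. By (4.5), $R_e^*=\zeta_e(z)Z_e$ for a random $z\in\mathbb T^n$. Since $|\zeta_e-1|^2\le4$, every outcome satisfies
$$|R^*-Z|^2\ge s_0^2\big(c_0m-4\,\#\{e:|Z_e|<s_0\}\big).$$
Taking expectations gives
$$\|R^*-Z\|\ge g,\tag{A.3}$$
whatever the dependence between $z$ and $Z$.

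**Channel $R$.** Put $A=\|\hat p-a_2\star p_2\|+\|\hat q-b_1\star q_1\|$. The map $R(c,p,q)$ is a Lipschitz function of $(c,h(p),h(q))$. The maps $h$ and $(a,p)\mapsto h(a\star p)$ are also Lipschitz. All these constants depend only on $\ell$, so
$$\|F^R-R^*\|+\|F'^R-R^*\|\le C_\ell(A+\Delta).$$
With (A.2) and (A.3), this gives $\|F^R-w\|\ge0.95g-C_\ell(A+\Delta)$.

Apply Lemma 8(ii) and the inequality $(r-s)_+^2\ge r^2-2rs$, valid for $r,s\ge0$. We obtain
$$J^R\ge0.45g^2-C_1(A+\Delta),\tag{A.4}$$
where $C_1$ depends only on the parameters already chosen. In particular, it does not depend on $M$ or $\omega_P$.

**Channels $P$ and $Q$.** Set $\Lambda_1=100C_1^2/g^2$. For standard Gaussian $p$, the clipping error $e_M=\|h_M(p)-p\|$ depends only on $\ell$ and $M$, and it tends to zero as $M\to\infty$. Choose $M$, and then $\omega_P\le1/(20K_P)$, so that
$$\max\big\{2C_1e_M,\ \ 4\Lambda_1e_M^2,\ \ 48\Lambda_1\ell\,\omega_P^2K_P^2\big\}\le g^2/100.\tag{A.5}$$

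Let $B=\|F^P-\hat p\|+\|F^Q-\hat q\|$, so that $A\le B+2e_M$. In both channels, $\|F-F'\|\le K_P\Delta$. Lemma 8(ii) gives
$$J^P+J^Q\ge B^2/4-C_2\Delta,\tag{A.6}$$
where $C_2$ depends only on the parameters chosen so far.

**The total cost.** Put $C_3=C_1+\Lambda_1C_2$ and $\Lambda_0=25C_3^2/g^2$. By (A.4) and (A.6),
$$\mathcal J\ge0.45g^2-2C_1e_M+\Big(\frac{\Lambda_1}4B^2-C_1B\Big)+\big(\Lambda_0\Delta^2-C_3\Delta\big).$$
Each bracket is at least $-g^2/100$. By (A.5), every coupling on a NO instance satisfies
$$\mathcal J\ge0.4g^2.\tag{A.7}$$

### A.3 Upper bound on a YES instance

Let $z\in\{\pm1\}^n$ violate at most $\eta m$ equations. Draw $a,b,p,q$ as independent standard Gaussians. Define $c$, almost surely uniquely, by
$$e^{2\pi\mathrm i(\Phi(a_v)+\Phi(b_v)+\Phi(c_v))}=z_v\qquad\text{for all }v.$$
Set every indexed copy of $a,b,c,p,q$ equal to these values. Set $\hat p=a\star p$ and $\hat q=b\star q$.

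We check the marginals. The numbers $\Phi(a_v),\Phi(b_v)$ are independent and uniform modulo one. Hence both $(a,c)$ and $(b,c)$ are standard Gaussian. By rotation invariance, $\hat q$ is standard Gaussian given $(a,b,p)$, and $\hat p$ is standard Gaussian given $(a,b,q)$. So each agent's base variables have the required law.

Draw $w$ from (4.4). Draw $t^P,t^Q,t^R$ independently of each other and of everything above. Define $u^P,u^Q,u^R$ by Lemma 8(iii). No agent holds both the $t$ and the $u$ of one channel, so this is a coupling of $\pi_1,\pi_2,\pi_3$.

In this coupling $\Delta=0$. By (4.5), $F_e^R=\zeta_e(z)Z_e$, so $\|F^R-Z\|\le2\sqrt\eta=g/20$. Thus $\|F^R-w\|\le g/10$. Since $\|F^R\|\le1$, Lemma 8(iii) gives
$$J^R\le g^2/100+g^2/50.$$

In channels $P$ and $Q$, we have $\|F\|^2\le2\ell$ and $\|F-y\|=e_M$. By Lemma 8(iii) and (A.5), $\Lambda_1(J^P+J^Q)\le g^2/50$. Therefore
$$\mathcal J\le0.05g^2.\tag{A.8}$$

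### A.4 Completing the proof

By Lemmas 8(i) and 9(ii), all three potentials satisfy $\min\{1/2,\rho\}I\preceq\nabla^2U_i\preceq CI$ for a constant $C$. The total dimension is $d=6n+6m+20m\ell=\Theta(m)$.

Let $\mathcal C$ be the quadratic form obtained from $m\mathcal J$ by dropping the three terms $-\|F\|^2$. In $\mathcal C$, each coordinate is multiplied by at most one coordinate of each other agent, and by no other coordinate of its own agent. So the matrices $B_i$ have bounded norm, and the forms $\mathcal C_i(\xi_i)$ and $|B_i\xi_i|^2$ are diagonal.

Every real coordinate has second moment one, except those of $w$, whose law does not depend on the system. The three numbers $\|F\|^2$ do not depend on the system either. Lemma 2 therefore applies with a constant $K$. For a small enough constant $\gamma$, it gives
$$\Big|9\,\mathrm{OPT}-m\min\mathcal J-k_1n-k_2m\Big|\le0.1g^2m,$$
where $k_1,k_2$ are fixed real numbers. Rational approximations to them can be built into the reduction.

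By (A.7) and (A.8), the quantity $9\,\mathrm{OPT}-k_1n-k_2m$ is at most $0.15g^2m$ on YES instances and at least $0.3g^2m$ on NO instances. This is an additive gap of order $d$. Since $\mathrm{OPT}=O(d)$, it is also a constant relative gap.

Finally, dilate all three measures by $(4K^3)^{-1/2}$. This multiplies $\mathrm{OPT}$ by a constant and gives Assumption 3 with $\kappa=16K^6/\gamma$. Assumption 4 follows from (4.1), (4.2) and (4.4). The measure $\mu_3$ is Gaussian because $\pi_3$ is. Lemma 1 completes the proof. ∎

## Appendix B. Proof of Corollary 6

**(a)** On the hard instances, $M_2=\frac13\sum_i\mathbb E|X_i|^2$ is a known linear function of $n$ and $m$. Also $\mathbb E|X_i|^2\le r^2d$ for a constant $r$.

Suppose that $\mathcal F(\nu)\le\mathrm{OPT}+\varepsilon'd$. Glue optimal couplings of $Y\sim\nu$ with each $X_i$. By (3.1),
$$\mathcal F(\nu)=\mathbb E|Y-\bar X|^2+\big(M_2-\mathbb E|\bar X|^2\big),$$
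and the bracket is at least $\mathrm{OPT}$. Hence
$$\mathbb E|Y-\bar X|^2\le\varepsilon'd,\qquad0\le M_2-\mathbb E|\bar X|^2-\mathrm{OPT}\le\varepsilon'd.$$

The inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}f\le\lambda^{-1}\mathbb E|\nabla f|^2$ when the potential has Hessian at least $\lambda I$. So $\operatorname{Var}|X_i|\le1$, and therefore $\mathbb E(|X_i|-r\sqrt d)_+^2\le1$. By convexity, the same bound holds for $\bar X$.

It follows that $T=\min\{|Y|,r\sqrt d\}$ is within $\sqrt{\varepsilon'd}+1$ of $|\bar X|$ in $L^2$. Consequently,
$$|M_2-\mathbb ET^2-\mathrm{OPT}|=O\big(\sqrt{\varepsilon'}\,d+\sqrt d\big).$$
Since $0\le T^2/d\le r^2$, a constant number of runs of the sampler estimates $\mathbb ET^2$ within $\varepsilon d/2$ with probability $2/3$. For small $\varepsilon'$ and large $d$, this decides the gap problem of Theorem 5.

If instead $\mathcal W_2(\nu,\nu^*)\le\varepsilon'\sqrt d$, the triangle inequality gives $\mathcal F(\nu)\le\mathrm{OPT}+O(\varepsilon'd)$, and the same argument applies.

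**(b)** Moshkovitz and Raz (2010) reduce 3SAT instances of size $N$ to Håstad's gap problem of size $N^{1+o(1)}$. Our reductions increase the size by a constant factor, so $d=N^{1+o(1)}$.

**(c)** For weights $\lambda_i$ summing to one, the optimal value is
$$\sum_i\lambda_i\mathbb E|X_i|^2-\max\mathbb E\Big|\sum_i\lambda_iX_i\Big|^2,$$
with the maximum over couplings. Dilate the three hard measures by $1/(3\lambda_i)$, and take the others to be $N(0,\gamma'I)$. The first sum is known. The maximum is within $O(\sqrt{\gamma'}\,d)$ of $\max\mathbb E|\bar X|^2=M_2-\mathrm{OPT}$ for the original triple. Choose a small constant $\gamma'$, and apply a common dilation to restore Assumption 3. ∎

## Appendix C. Proof of Theorem 7

Let $d=5n$ with $n$ even, and take $m=n$ in the definition of $\|\cdot\|$. Fix a smooth even function $\vartheta:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals one outside $[-1,1]$. For $f:\{\pm1\}^n\to\{\pm1\}^n$, define
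$$F_j(x)=f(\operatorname{sign}x)_j\;h_n(|x_j|)\prod_{l=1}^n\vartheta(n^2x_l).$$
This map vanishes near the coordinate hyperplanes. It is therefore smooth, and it is $K$-regular with $K=n^{O(1)}$ independent of $f$.

Use one channel, with $\omega=1/(20Kn)$. Agent 1 is the helper and holds $(x',t)$. Agent 2 is the sender and holds $(x,u)$. Agent 3 is the receiver and holds $y$. Each of $x,x',y$ is standard Gaussian in $\mathbb R^n$. The cost is
$$\mathcal J=J+\Lambda\|x-x'\|^2,\qquad\Lambda=nK^2/\alpha^2.$$

**Permutations have small cost.** If $f$ is a permutation, then $y_j=f(\operatorname{sign}x)_j|x_j|$ defines a standard Gaussian vector. The product of cutoffs differs from one with probability at most $1/n$, and $|h_n(s)-s|\le|s|^3/n^2$. Hence $\|F-y\|=o(1)$. Taking $x'=x$ and using Lemma 8(iii) gives $\min\mathcal J\le o(1)$, uniformly in $f$.

**Maps with small range have large cost.** Suppose that $f$ takes at most $2^{n/2}$ values. The squared distance from $y$ to the orthant with sign pattern $\sigma$ is $D_\sigma=\sum_j\min\{\sigma_jy_j,0\}^2$.

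As $\lambda\to\infty$, we have $\mathbb Ee^{-\lambda\min\{y_1,0\}^2}\to1/2$. Fix $\lambda$ for which this expectation is at most $2^{-3/4}$, and let $c=(\log2)/(12\lambda)$. Markov's inequality gives
$$\mathbb P(D_\sigma\le cn)\le2^{-2n/3}.$$
The vector $F$ lies in one of at most $2^{n/2}$ fixed closed orthants. By a union bound, $\|F-y\|^2\ge c/2$ under every coupling, for large $n$.

Apply Lemma 8(ii) with $F'=F(x')$ to get
$$\mathcal J\ge\frac c4-\frac{2K}\alpha\|x-x'\|+\Lambda\|x-x'\|^2\ge\frac c4-\frac1n.$$

**Passing to barycenters.** Neither $\|F\|^2$ nor $E_0$ depends on $f$. Apply Lemma 2 with an inverse-polynomial $\gamma$, followed by a common dilation. The condition number is polynomial in $d$, and the two cases have an inverse-polynomial relative gap in $\mathrm{OPT}$. The measures $\mu_1,\mu_3$ are Gaussians that do not depend on $f$.

**Counting queries.** Each query can be answered from at most one value of $f$. Compare a uniformly random permutation with a map whose values are independent and uniform in a uniformly random set of size $2^{n/2}$.

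Until two distinct arguments receive the same value, each new answer is uniform among the unused values in both cases. Within $N$ queries, such a collision has probability at most $N^22^{-n/2}/2$. A successful algorithm distinguishes the two cases with advantage $1/3$. Thus $N\ge\sqrt{2/3}\;2^{n/4}\ge2^{d/20-1}$. ∎

## Appendix D. Proofs of the Technical Lemmas

### D.1 Proof of Lemma 1

We may assume $\eta<1/4$. Start from Håstad's system with $m_0$ equations, and give each occurrence of a variable its own copy.

Connect the copies of each variable by a bounded-degree expander in which every set of at most half the vertices has at least as many outgoing edges as vertices. Such multigraphs can be constructed in polynomial time. Add the equation $z_uz_v=1$ for each edge, and the equation $z_vz_v=1$ for each copy. Then $n\le m=O(m_0)$, and occurrences are bounded by an absolute constant $D$. YES instances remain YES instances.

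Given a sign assignment, set all copies of each variable to their majority value. By expansion, this does not increase the number of violated equations. So on a NO instance, every sign assignment violates at least $m_0/4$ equations.

For $z\in\mathbb T^n$, let $x_v\in\{\pm1\}$ be nearest to $z_v$. Then $|z_v+x_v|\ge1$, so $|z_v-x_v|\le|z_v^2-1|$. If $x$ violates $e$, then
$$2\le|\zeta_e(z)-1|+\sum_{v\in e}|z_v^2-1|.$$
The right side has at most four terms, so their squares sum to at least one. Summing over the violated equations gives $m_0/4\le D\sum_e|\zeta_e(z)-1|^2$. ∎

### D.2 Proof of Lemma 2

The potential $V_i$ is $U_i(x_i)+(|x_{i+1}|^2+|x_{i+2}|^2)/(2\gamma)$ composed with the shear $x_{i+1}\mapsto x_{i+1}-B_ix_i$. The shear and its inverse have norm at most $2K$. This gives the Hessian bounds.

Let $X_i^0\in\mathbb R^d$ have blocks $\xi_i,\ B_i\xi_i,\ 0$ in positions $i,\ i+1,\ i+2$. Then
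$$X_i^0\cdot X_{i+1}^0=\xi_{i+1}\cdot B_i\xi_i.$$
Couplings of the $X_i^0$ correspond bijectively to couplings of the $\xi_i$. By (3.2), their barycenter value satisfies $9\,\mathrm{OPT}_0=\mathcal C_{\min}+E_0$. Taking $\nu$ to be the point mass at zero shows that $\mathrm{OPT}_0\le2K^3d$.

A sample from $\mu_i$ is $X_i^0$ plus independent $N(0,\gamma)$ noise in blocks $i+1$ and $i+2$. Therefore $|\sqrt{\mathrm{OPT}}-\sqrt{\mathrm{OPT}_0}|\le\sqrt{\gamma d}$, and
$$|\mathrm{OPT}-\mathrm{OPT}_0|\le2\sqrt{2K^3\gamma}\,d+\gamma d\le4K^{3/2}\sqrt\gamma\,d.\qquad∎$$

### D.3 Proof of Lemma 8

Since sine is odd, (4.2) is a probability density and $\mathbb Eu_j^2=1$. For $G\sim N(0,1)$, we have $\mathbb E[G\sin(\omega G)]=\omega e^{-\omega^2/2}$. Hence
$$\mathbb E[u\mid x]=\alpha F(x).\tag{D.1}$$

**(i)** Put $T_j(x,u)=F_j(x)\sin(\omega u_j)$. Regularity and $\omega\le1$ give $\|DT\|_{\rm op}^2\le2K^2$, and $\|\sum_js_j\nabla^2T_j\|_{\rm op}\le2K$ whenever all $|s_j|\le1$. The Hessian in question is
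$$-\omega\sum_j\frac{\nabla^2T_j}{1+\omega T_j}+\omega^2\sum_j\frac{\nabla T_j\nabla T_j^\top}{(1+\omega T_j)^2}.$$
As $1+\omega T_j\ge1/2$, its norm is at most $4\omega K+8\omega^2K^2\le1/4$.

**(ii)** By (D.1), $\mathbb E[u\cdot F]=\alpha\mathbb E|F|^2$. Also $\mathbb E[t\cdot F']=0$. Each identity involves a single agent, so both hold under every coupling. Expanding $\|S-F\|^2$ gives
$$J=\|S-F\|^2+\|S-y\|^2-\frac2{\alpha m}\mathbb E\big[t\cdot(F-F')\big].\tag{D.2}$$
The first two terms sum to at least $\frac12\|F-y\|^2$. The Cauchy–Schwarz inequality bounds the last.

**(iii)** Condition on $x$. Let $u_j$ be the image of $t_j$ under the increasing transport map to the $j$th factor of (4.2). This map is optimal for the quadratic cost.

Talagrand's (1996) inequality states that $\mathcal W_2^2(\nu,N(0,1))\le2\,\mathrm{KL}(\nu\,\|\,N(0,1))$. The variable $s=\omega F_j\sin(\omega G)$ is symmetric, with $|s|\le\omega K$ and $\mathbb Es^2\le\omega^4F_j^2$. Therefore
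$$\begin{aligned}\mathbb E[(u_j-t_j)^2\mid x]&\le\mathbb E\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big]\\&\le\mathbb E[s^2+s^4]\le\omega^4F_j^2(1+\omega^2K^2).\end{aligned}$$
Since $\mathbb E[S_j\mid x]=F_j$, it follows that
$$\|S-F\|^2\le\big(e^{\omega^2}(1+\omega^2K^2)-1\big)\|F\|^2\le4\omega^2K^2\|F\|^2.$$
Here $\mathbb E[t\cdot F]=0$, so (D.2) with $F'=0$ gives
$$J=\|S-F\|^2+\|S-y\|^2\le3\|S-F\|^2+2\|F-y\|^2.\qquad∎$$

### D.4 Proof of Lemma 9

**(i)** Every real coordinate $z$ of $Z$ satisfies $|z|\le\sqrt\ell$. Given $z$, the density of $s=w-z$ is proportional to $e^{-\psi(s)}e^{-\rho(s+z)^2/2}$. By dominated convergence, its second moment tends, as $\rho\to0$, to
$$\frac{\int s^2e^{-\psi(s)}\,ds}{\int e^{-\psi(s)}\,ds},$$
uniformly over $|z|\le\sqrt\ell$. By scaling, this limit is an absolute constant times $\delta^2$.

**(ii)** We have $|\psi'|\le1/\delta$ and $0\le\psi''\le1/\delta^2$. Differentiating the integral that defines $L$ gives $|L'|\le1/\delta$.

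Changing variables gives $L(z)=\log\int e^{-\psi(s)-\rho(s+z)^2/2}\,ds$, so $L''=-\rho+\rho^2\operatorname{Var}(s)$. The Brascamp–Lieb inequality gives $\operatorname{Var}(s)\le1/\rho$. Hence $-\rho\le L''\le0$.

Write $x=(p,q)$. The summands defining $Z$ depend on disjoint blocks of $x$ and have bounded derivatives. So, for an absolute constant $C$ and whenever all $|s_j|\le1$,
$$\|DZ\|_{\rm op}\le C,\qquad\Big\|\sum_js_j\nabla^2Z_j\Big\|_{\rm op}\le\frac C{\sqrt\ell}.$$

In a direction $(\dot x,\dot w)$, put $\dot Z=DZ\,\dot x$. The Hessian quadratic form equals
$$\sum_j\Big[\psi''(w_j-Z_j)(\dot w_j-\dot Z_j)^2+\rho\dot w_j^2+L''(Z_j)\dot Z_j^2+\big(L'(Z_j)-\psi'(w_j-Z_j)\big)\nabla^2Z_j[\dot x,\dot x]\Big].$$
This is at least
$$\rho|\dot w|^2-\Big(C^2\rho+\frac{2C}{\delta\sqrt\ell}\Big)|\dot x|^2.$$
The coefficient in parentheses is at most $1/4$ for large $\ell$ and small $\rho$. The same formula bounds the form above by $O(\delta^{-2})(|\dot x|^2+|\dot w|^2)$. ∎
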